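# High-Precision Probabilistic Interaction Indices for Trees in Time Independent of the Path Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $k$, TreePII computes the order-$k$ Probabilistic Interaction Indices (PIIs) of a decision tree along a polynomial path of degree $c$ in $O(cLD^{k+1})$ operations plus set-up, where $L$ is the number of leaves and $D$ the depth. We remove the dependence on the degree by allowing an additive error of $\varepsilon$ times the largest absolute leaf value. If each of the $n$ path coordinates is a $[0,1]$-valued combination of $J$ real powers, all indices can be computed in $\tilde O(JLd^{k-1})$ real-arithmetic operations after a set-up of $\tilde O(nJ^2)$. Here $d\le D$ is the largest number of distinct features on a branch, and $\tilde O$ hides powers of $\log(L/\varepsilon)$. The method also covers low-degree splines, and gives Kalai–Samet weighted Shapley values to the same accuracy in $\tilde O(L)$ operations for arbitrary weights. The error cannot be dropped, in the sense that exact values can have $\Omega(c)$ digits. The factor $Ld^{k-1}$ is the worst-case output size.

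## 1 Introduction

Interaction indices measure how groups of features act together in a prediction. The common indices treat all features alike. When features come with a hierarchy or a temporal order, one can instead give each feature its own inclusion probability $p_i(t)$ and integrate along the resulting path.

Choi and Choi [1] introduced TreePII to compute such asymmetric indices for trees. They split the integrand over leaves (their Theorem 1) and integrate it by Gauss–Legendre quadrature (their Proposition 3). A path of degree $c$ needs about $c(D-k)/2$ nodes, and each node costs a pass over all leaves and their feature subsets. The running time is therefore exponential in the number of digits of the exponents. Strong priorities, which need large ratios between exponents, are the most expensive case.

We avoid a shared set of nodes. Each feature receives its own partition of the time axis, and each part of the tree works only with the partitions of the features that it tests. Our contributions, for fixed $k$, are these:

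- We compute all order-$k$ PIIs to additive error $\varepsilon$ along $J$-term paths with arbitrary nonnegative real exponents in $\tilde O(JLd^{k-1}+nJ^2)$ operations (Theorem 2). An exact variant for degree $c$ takes $cLd^{k-1}$ operations up to logarithms (Proposition 1).
- We prove lower bounds on the length of exact answers, on shared quadrature rules and on the output size. Under the Orthogonal Vectors hypothesis, the product $LJ$ cannot be improved polynomially (Proposition 2).
- We approximate the weighted Shapley values of any Kalai–Samet weight system in $\tilde O(L)$ operations (Corollary 1).

## 2 Preliminaries

### 2.1 Notations

**Trees.** We consider one binary tree with $L\ge2$ leaves and one instance $\mathbf x$; indices add over an ensemble. Leaf values are scaled so that $|f(l)|\le1$. Unused features are discarded, so $n<L$. For a node $v$, let $F_v$ be the set of features tested on the way to $v$, and let $d=\max_v|F_v|$.

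Each edge $e$ has an indicator $\alpha_e\in\{0,1\}$ of whether $\mathbf x$ satisfies its test, and a background probability $\beta_e\in[0,1]$. Let $a_{v,i}$ and $b_{v,i}$ be the products of $\alpha_e$ and $\beta_e$ over the edges above $v$ that test feature $i$. These are $PT$ and $PB$ in [1]. Put
$$q_{v,i}(z)=a_{v,i}z+b_{v,i}(1-z),$$
so that $q_{v,i}=1$ if $i\notin F_v$.

**Costs.** Real arithmetic, comparisons, $\exp$ and $\log$ have unit cost. Products and quotients of power series with $Q$ terms cost $O(Q\log Q)$ by the FFT. For $1\le k\le d$ and $0<\varepsilon\le1/2$, write
$$W=kL\binom{d}{k-1},\qquad \Lambda=\log_2(L/\varepsilon).$$

### 2.2 Interaction Indices along Paths

The multilinear extension [2] of the tree game is $G(\mathbf p)=\sum_lf(l)\prod_iq_{l,i}(p_i)$. Its mixed derivative in the features of $S$ is [1, Theorem 1]
$$G_S(\mathbf p)=\sum_{l:\,S\subseteq F_l}f(l)\prod_{i\in S}(a_{l,i}-b_{l,i})\prod_{i\in F_l\setminus S}q_{l,i}(p_i).\tag{1}$$
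On $[0,1]^n$ this gives
$$|G_S(\mathbf p)|\le L,\qquad |G_S(\mathbf p)-G_S(\mathbf p')|\le L^2\|\mathbf p-\mathbf p'\|_\infty.\tag{2}$$

For a path $\mathbf p:X\to[0,1]^n$ on an interval $X$ and densities $w_S$, define
$$PII(S)=\int_XG_S(\mathbf p(t))\,w_S(t)\,dt.$$
Proposition 3 of [1] is the case $X=[0,1]$, $w_S=1$. We let the density depend on $S$, and assume that its description is available by lookup.

Call $S$ *relevant* if $|S|=k$ and $S\subseteq F_l$ for some leaf $l$. All other order-$k$ indices vanish. To *compute all indices* means to list the values of the relevant sets.

### 2.3 Earlier Algorithms for Trees

Linear TreeSHAP [3] computes Shapley values in $O(LD)$ operations, and TreeSHAP-IQ [4] extends it to cardinal interaction indices. TreeGrad [5] integrates the gradient of $G$ by quadrature. Quadrature-TreeSHAP [6] obtains exact Shapley interactions in $O(Ld^k)$ operations. It also reports $O(Ld^{k-1})$ with eight nodes, a count supported by experiments rather than by a worst-case guarantee. QuadraSHAP [7] certifies node counts for Shapley values by bounding the integrand in the complex plane. ReTRY [8] compiles a state from which all cardinal indices can be read.

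All of these concern symmetric indices. Companeetz et al. [9] study a different asymmetric value, defined by a causal graph, and integrals of products of powers also occur in Plackett–Luce ranking [10]. For feature-specific paths on trees, the best published bound we know is that of [1].

Several of our tools are borrowed. Telescoping ratios for repeated features come from [3]. We use tree contraction [11, 12], reverse differentiation [13] and transposition of linear algorithms [14]. Short Taylor expansions on adapted disks are used for single polynomials by Moroz [15], and in the fast multipole method [16]. What we add is a condition on individual features that controls every intermediate quantity of the tree computation, and a proof that few disks suffice to meet it.

## 3 Integrating Marginal Interactions along Tame Paths

We first bound the edge factors at complex probabilities. Let $\Delta=\{z\in\mathbb C:|z-\tfrac12|<\tfrac12\}$. For an ancestor $u$ of $v$, let $\rho_{u,v,i}=q_{v,i}/q_{u,i}$, taken to be $0$ if $q_{u,i}\equiv0$. In all cases $q_{u,i}\,\rho_{u,v,i}=q_{v,i}$.

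**Lemma 1 (Bounded Ratios).** *Each $\rho=\rho_{u,v,i}$ is holomorphic on $\Delta$, with $|\rho|\le1$. If $|z-\frac12|\le\frac{1-\eta}2$, then $|\rho'(z)|\le2/\eta$.*

Products of ratios thus stay bounded on $\Delta$ however long they are. This suggests cutting each coordinate into pieces that remain in $\Delta$ for nearby complex times.

For an interval $I$ of half-length $h$, let $U_I$ be the closed disk of radius $2h$ about its midpoint. A *piecewise function* consists of a finite partition of $X$ into intervals, called cells, and for each cell $I$ a function holomorphic near $U_I$.

**Definition 1.** A piecewise function $p$ is *$\eta$-tame* if $|p-\frac12|\le\frac{1-\eta}2$ on $U_I$ for every cell $I$. The *mass* of a piecewise function $w$ is $\sum_I|I|\sup_{U_I}|w|$.

**Theorem 1 (Integration along Tame Paths).** *Let $X$ be bounded, $0<\eta\le1/2$, $\kappa\ge1$, and $Q=\lceil C\log(L\kappa/(\eta\varepsilon))\rceil$ for a sufficiently large absolute constant $C$. Suppose that every $p_i$ is $\eta$-tame, every $w_S$ has mass at most $\kappa$, and each of these functions has at most $m$ cells. Suppose that every piece is a polynomial of degree $O(Q)$ or has the form $A+Be^{-ct}$. Then all order-$k$ indices can be computed to additive error $\varepsilon$ in*
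$$O(W\,m\,Q\log Q\,\log L)$$
*operations. The partitions of different functions need not be related.*

*Intuition of proof.* Fixing $k-1$ features reduces the task to a gradient computation on a reduced tree. We contract that tree to a circuit in which each edge feeds $O(\log L)$ gates. Each gate stores $Q$ Taylor coefficients per cell, using only the breakpoints of the edges that feed it, so each breakpoint of an edge is paid for $O(\log L)$ times. Lemma 1 makes every truncation error $O(2^{-Q})$. One transposed pass then gives all the integrals. See Appendix A.2.

## 4 Extending Tame Paths to General Paths

### 4.1 Constructing Tame Partitions

Let $p$ have Taylor coefficients $u_j$ at the midpoint of a cell of half-length $h$, with $u_0\in[\eta,1-\eta]$. We accept the cell if
$$\sum_{j\ge1}|u_j|(2h)^j\le\tfrac12\min(u_0,1-u_0).\tag{3}$$
Since $|u_0-\frac12|=\frac12-\min(u_0,1-u_0)$, an accepted cell satisfies Definition 1.

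**Lemma 2 (Bisection).** *Let $p$ be a polynomial of degree at most $q\ge1$ with values in $[\eta,1-\eta]$ on an interval. Bisecting until every cell satisfies (3) produces $O(q\log(2q/\eta))$ cells.*

*Intuition of proof.* Rejections are caused by nearby complex zeros of $p(1-p)$, and each zero accounts for logarithmically many cells. The algorithm never computes the zeros. See Appendix A.3.

### 4.2 Efficient Computation of Probabilistic Interaction Indices

**Theorem 2 (Degree-Free Complexity of Order-$k$ PIIs).** *Let $\mathbf p:[0,1]\to[0,1]^n$. All order-$k$ indices can be computed deterministically to additive error $\varepsilon$ within the following numbers of operations.*

*(A) If $p_i(t)=t^{c_i}$ and $w_S(t)=\gamma_St^{\gamma_S-1}$, with arbitrary real $c_i,\gamma_S>0$:*
$$O(W\Lambda^2\log\Lambda).$$

*(B) If $p_i(t)=\sum_{j=1}^JC_{ij}t^{c_{ij}}$ and $w_S=1$, with real $C_{ij}$ of either sign and real $c_{ij}\ge0$:*
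$$O(WJ\Lambda^5\log\Lambda+nJ^2\Lambda^2).$$
*The second term is a set-up cost that does not depend on $\mathbf x$.*

*(C) If each $p_i$ and each probability density $w_S$ is piecewise polynomial, possibly discontinuous, with at most $R$ pieces of degree $O(\Lambda)$:*
$$O(WR\Lambda^4\log\Lambda).$$

*Intuition of proof.* Substitute $t=e^{-s}$. A power becomes $e^{-cs}$, and changing $c$ only rescales its partition. For sums of powers, an inequality of Borwein and Erdélyi [17] bounds all derivatives in terms of $J$, whatever the exponents and coefficients. This reduces (B) to polynomial pieces, which Lemma 2 handles. See Appendix A.4.

Case (B) contains every polynomial path of [1]. Case (A) with $\gamma_S=1$ is the index called Weighted SII there. The same circuit can also be run without truncation.

**Proposition 1 (Exact Variant).** *If every $p_i:[0,1]\to[0,1]$ is a polynomial of degree at most $c\ge1$ and $w_S=1$, all order-$k$ indices can be computed exactly in $Wc\log^{O(1)}(cL)$ operations.*

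### 4.3 Comparison against Earlier Methods

Table 1 lists the costs. Its fourth row runs the traversal of [6] at the nodes of [1]. Neither paper states this combination, but it is the stronger baseline.

**Table 1:** Operations per tree and instance for fixed $k$, omitting set-up.

| Method | Indices | Error | Operations |
|---|---|---|---|
| Quadrature-TreeSHAP [6] | Shapley | 0 | $O(Ld^k)$ |
| ReTRY [8] | cardinal | 0 | $O(LD+Ld^{k+1})$ |
| TreePII [1] | paths of degree $c$ | 0 | $O(cLD^{k+1})$ |
| [1] combined with [6] | paths of degree $c$ | 0 | $O(cLd^k)$ |
| Proposition 1 | paths of degree $c$ | 0 | $cLd^{k-1}\log^{O(1)}(cL)$ |
| **Theorem 2(B)** | $J$-term paths, any exponents | $\varepsilon$ | $\tilde O(JLd^{k-1})$ |
| **Theorem 2(A)** | power paths, any exponents | $\varepsilon$ | $\tilde O(Ld^{k-1})$ |

A polynomial has $J\le c+1$ terms, and $J$ can stay constant while $c$ grows without bound. For power paths, Theorem 2 replaces the factor $cD^2$ of [1], or $cd$ of the combination, by $\Lambda^2\log\Lambda$.

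## 5 Lower Bounds

The Orthogonal Vectors (OV) hypothesis [18] concerns two lists of $B$ vectors in $\{0,1\}^r$. It asserts that for no $\theta>0$ can one decide in $B^{2-\theta}\mathrm{poly}(r)$ time whether some vector of the first list is orthogonal to some vector of the second.

**Proposition 2 (Limits on Improvement).** *Fix $k$ and let $w_S=1$.*

*(a) For arbitrarily large $c$, there are a tree with $O(\log c)$ leaves and a power path with integer exponents at most $c$ for which some index has a reduced denominator of $\Omega(c)$ digits.*

*(b) For all large $D$, there is a polynomial path with $J=3$ with the following property. Any rule $\sum_j\omega_jG_S(\mathbf p(t_j))$ with $\omega_j\ge0$ and $\sum_j\omega_j=1$ that has error at most $D^{-2}$ on all trees of depth $D$ uses $\Omega(\sqrt{D/\log D})$ nodes.*

*(c) There are trees with arbitrarily large $d$ on which $\Omega(Ld^{k-1})$ indices for the path $p_i=t$ have magnitude at least $1/(8L)$.*

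*(d) Assume the OV hypothesis in our model of computation. For no constants $\theta,a>0$ can case (B) be solved in $\big((LJ)^{1-\theta}+J^a\big)\,\mathrm{poly}(n,D,\Lambda)$ operations.*

By (a), no degree-free method can write out exact fractions. By (b), a positive rule shared by all trees cannot get by with polylogarithmically many nodes. By (c), Theorem 2 is optimal up to logarithms for fixed $k$ and $J$ when $\varepsilon<1/(8L)$. The proofs are in Appendix A.6.

## 6 Applications

A *weight system* of Kalai and Samet [19] consists of weights $c_i>0$ and an ordered partition $(N_1,\dots,N_r)$ of the features. It expresses both soft and strict priorities. The associated value is linear in the game. On the unanimity game of a set $T$, it finds the largest $j$ with $T\cap N_j\ne\emptyset$ and divides one unit among $T\cap N_j$ in proportion to the weights.

Even with a single block, this value needs the density $c_it^{c_i-1}$ for feature $i$, rather than the uniform density. This is why we let $w_S$ depend on $S$.

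**Corollary 1 (Weighted Shapley Values).** *For every weight system, all weighted Shapley values of the tree game can be computed to additive error $\varepsilon$ in $O(L\Lambda^2\log\Lambda)$ operations.*

## 7 Conclusion

At additive accuracy $\varepsilon$, the cost of path-induced interaction indices on trees is governed by the number of terms or pieces in the path, and not by the size of its exponents. For power paths and fixed order, it matches the worst-case output size up to powers of $\log(L/\varepsilon)$.

## Limitations

Our bounds count real-arithmetic operations. We do not analyse rounding, improve memory use or report an implementation. The logarithmic factors are substantial, so quadrature is likely to remain faster for shallow trees with small exponents. The error is additive, and very small indices need a correspondingly small $\varepsilon$.

## A Full Proofs

### A.1 Proof of Lemma 1

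Let $(a,b)$ and $(a',b')$ be the coefficients of $q_{u,i}$ and $q_{v,i}$. Then $0\le a'\le a$ and $0\le b'\le b$, and we may assume $(a,b)\ne(0,0)$. For $z\in\Delta$, the number $o=z/(1-z)$ has positive real part. Hence $ao+b\ne0$, and $\rho=(a'o+b')/(ao+b)$ is holomorphic. Moreover,
$$|a'o+b'|^2=a'^2|o|^2+2a'b'\operatorname{Re}o+b'^2\le|ao+b|^2.$$
The bound on $\rho'$ is Cauchy's estimate on an open disk of radius $\eta/2$. ∎

### A.2 Proof of Theorem 1

**Step 1: Reduced trees.** Fix a set $S'$ of $k-1$ features contained in some $F_l$. Let $Z$ be the set of highest nodes $v$ with $S'\subseteq F_v$. We form a tree $\mathcal T'$ in which each edge $e$ carries a feature $i(e)$ and a ratio $\rho_e$.

- Keep the subtrees rooted in $Z$. An edge $(u,v)$ there that tests $i$ carries $\rho_{u,v,i}$.
- The root paths to $Z$ split into at most $2|Z|$ non-branching segments. Replace a segment from $u$ down to $v$ by a path with one edge for each $i\in F_v$, carrying $\rho_{u,v,i}$.

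For $k=1$ this is the original tree. Along the branch to a leaf $l$, the ratios of feature $i$ multiply to $q_{l,i}$.

Each node has at most $\binom d{k-1}$ sets $S'\subseteq F_v$. It belongs to $Z$ for at most $\binom{d-1}{k-2}$ of them, since such a set must contain the feature of its incoming edge. The reduced trees therefore have at most
$$2L\left[\binom d{k-1}+2d\binom{d-1}{k-2}\right]\le4W$$
edges in total. Each one has at most $4L^2$ edges.

They can be built in $O(W\log L)$ operations. For $k=1$, one depth-first search suffices. For $k\ge2$ we have $Ld\le W$, so we can store all $(a_{v,i},b_{v,i})$ with $i\in F_v$. List the pairs $(S',v)$ with $v\in Z$ in depth-first order, and radix-sort them stably by $S'$. The branching nodes are the lowest common ancestors of consecutive members of $Z$.

On $\mathcal T'$, define
$$f'(l)=\frac{f(l)}L\prod_{j\in S'}(a_{l,j}-b_{l,j}),\qquad \Phi(\mathbf y)=\sum_lf'(l)\prod_{e\text{ above }l}y_e.$$
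Then $\sum_l|f'(l)|\le1$. Set $y_e(t)=1$ if $i(e)\in S'$, and $y_e(t)=\rho_e(p_{i(e)}(t))$ otherwise. If $i=i(e)$ exceeds every element of $S'$, set $\psi_e=\rho_e'(p_i)\,w_{S'\cup\{i\}}$. Otherwise set $\psi_e=0$.

By (1), $G_{S'}=L\Phi$ under this substitution. For $i$ exceeding every element of $S'$, the chain rule gives
$$PII(S'\cup\{i\})=L\sum_{e:\,i(e)=i}\int_X\partial_e\Phi(\mathbf y(t))\,\psi_e(t)\,dt.\tag{4}$$
Every relevant set arises exactly once in this way.

Let $\Pi_e$ be the common refinement of the partitions used in $y_e$ and $\psi_e$. It has at most $2m$ cells. If $I'\subseteq I$, then $U_{I'}\subseteq U_I$, so refinement preserves tameness and does not increase mass. By Lemma 1,
$$|y_e|\le1\text{ on }U_I\text{ for all }I\in\Pi_e,\qquad\sum_{I\in\Pi_e}|I|\sup_{U_I}|\psi_e|\le\frac{2\kappa}\eta.\tag{5}$$

**Step 2: A balanced circuit.** Let $\mathcal T'$ have $N'$ edges. For a gate $g$, let $E_g$ be the set of variables that feed it. We construct a circuit for $\Phi$ with $O(N')$ binary sum and product gates such that:

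1. its depth is $H=O(\log L)$, and $\sum_g|E_g|=O(N'\log L)$;
2. the two inputs of a product gate have disjoint variable sets;
3. every gate, and each of its first partial derivatives, has modulus at most $1$ when all $|y_e|\le1$.

Label each edge by a pair $(A,B)$, initially $(y_e,0)$. The edge sends $A\cdot(\text{value of its lower end})+B$ upward. A leaf has value $f'(l)$, and an internal node adds what it receives. Give each node with one child an extra leaf of value $0$, on an edge labelled $(0,0)$. Then add an edge labelled $(1,0)$ above the root.

To remove a leaf $l$, let $(A_1,B_1)$, $(A_2,B_2)$ and $(A_0,B_0)$ label the edges above $l$, its sibling and its parent. Replace these three edges by one edge labelled
$$\big(A_0A_2,\;B_0+A_0(A_1f'(l)+B_1+B_2)\big).$$
This preserves the output and uses six gates.

Two removals share an edge only if their parents coincide or are adjacent, so each conflicts with at most seven others. In each round, perform a maximal set of edge-disjoint removals. This removes at least an eighth of the leaves. After $O(\log L)$ rounds a single leaf $l$ remains, and the output is $Af'(l)+B$.

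The current edges always represent disjoint sets of original edges. This gives property 2. It also shows that each variable feeds at most six new gates per round, which gives property 1. By induction, every gate is either a multilinear monomial or a sum, over distinct leaves $l$, of $f'(l)$ times a multilinear monomial. This gives property 3.

**Step 3: The algorithm.** Let $\Pi_g$ be the common refinement of the $\Pi_e$ with $e\in E_g$. It has at most $1+2m|E_g|$ cells and is obtained by merging the partitions of the inputs of $g$. Let $V_g$ be the space of piecewise polynomials of degree less than $Q$ on $\Pi_g$, expanded at cell midpoints. Let $\tau$ denote truncation to $Q$ terms on each cell.

The forward pass sets $\tilde y_e=\tau y_e$. At a gate $g$ with inputs $u,v$, it re-expands $\tilde u$ and $\tilde v$ on $\Pi_g$, and sets $\tilde g=\tilde u+\tilde v$ or $\tilde g=\tau(\tilde u\tilde v)$.

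To the wire from $u$ to $g$ attach a linear map $M_{g,u}:V_u\to V_g$. For a sum it is re-expansion. For a product it is re-expansion followed by $\phi\mapsto\tau(\phi\tilde v)$. The backward pass computes linear functionals $\lambda_u$ on $V_u$ by
$$\lambda_{\rm out}(\phi)=\int_X\phi,\qquad\lambda_u=\sum_{g\text{ with input }u}\lambda_g\circ M_{g,u}.$$
The algorithm uses $\lambda_e(\tau\psi_e)$ in place of the integral in (4).

On one cell, truncated multiplication is a Toeplitz map. Re-expansion is a Toeplitz map between diagonal scalings, because a shift by $\sigma$ sends coefficients $u_r$ to $u'_j$ with
$$j!\,u'_j=\sum_{r\ge j}r!\,u_r\,\frac{\sigma^{r-j}}{(r-j)!}.$$
These maps and their transposes cost $O(Q\log Q)$ per cell. So do the expansions of $y_e$ and $\psi_e$, by power series arithmetic. By property 1, one reduced tree costs $O(N'mQ\log Q\log L)$. Summing over $S'$ gives the stated time.

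**Step 4: The error.** On a cell $I$ of half-length $h$, put $\|u\|_I=\sum_j|u_j|h^j$. This norm is submultiplicative and dominates $\sup_I|u|$. It does not increase under truncation. It does not increase under re-expansion on a subinterval either, because the shift plus the new half-length is at most $h$.

If $|u|\le1$ on $U_I$, Cauchy's estimate gives $|u_j|h^j\le2^{-j}$. Then $\|u\|_I\le2$ and $\|u-\tau u\|_I\le\delta:=2^{1-Q}$. If also $|v|\le1$ on $U_I$, and $\tilde u,\tilde v$ are within $\xi\le1$ of $u,v$ in norm, then
$$\|\tau(\tilde u\tilde v)-uv\|_I\le\|\tilde u-u\|_I\|\tilde v\|_I+\|u\|_I\|\tilde v-v\|_I+\delta\le5\xi+\delta.\tag{6}$$

By (5) and property 3, the exact value of each gate $g$ is bounded by $1$ on $U_I$ for every $I\in\Pi_g$. Our choice of $Q$ ensures $6^H\delta\le1$. Induction with (6) shows that a gate at height $j$ has error at most $6^j\delta$ on every cell.

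Now fix $e$ and $I\in\Pi_e$ with $K=\sup_{U_I}|\psi_e|>0$. Let $\phi$ equal $\psi_e/K$ on $I$ and $0$ on the other cells. Place $\tau\phi$ at input $e$ and zero at the other inputs, and propagate forward through the maps $M_{g,u}$, adding at each gate. By the definition of the backward pass, the integral of the output is $\lambda_e(\tau\phi)$. All propagated functions vanish outside $I$, and they vanish entirely at gates with $e\notin E_g$.

At a gate with $e\in E_g$, compare the propagated function with $\partial_eg(\mathbf y)\,\phi$. The partition $\Pi_g$ refines $\Pi_e$, so by property 3 this target is bounded by $1$ on all disks of $\Pi_g$. By property 2, only one input of a product gate contributes. Hence (6) applies again, and the error at height $j$ is at most $6^j\delta$. It follows that
$$\Big|\lambda_e(\tau\phi)-\int_X\partial_e\Phi(\mathbf y)\,\phi\Big|\le6^H\delta\,|I|.$$
Multiply by $K$, sum over $I$ using (5), and then sum over $e$. The error in (4) is at most $L\cdot4L^2\cdot6^H\delta\cdot2\kappa/\eta$. Since $H=O(\log L)$, this is at most $\varepsilon$ for large $C$. ∎

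### A.3 Proof of Lemma 2

Rescale the interval to $[-1,1]$. Markov's inequality gives $|p^{(j)}|\le q^{2j}$ there, so the left side of (3) is at most $e^{2hq^2}-1$. This is at most $\eta/2$ once $h\le h_0:=\eta/(8q^2)$. The bisection therefore stops, and every final cell has $h\ge h_0/2$.

Let $z_\nu$ be the zeros of $p(1-p)$ with multiplicity; there are at most $2q$. Factoring $p$ and $1-p$ separately shows that, at midpoint $x$, the left side of (3) is at most
$$\min(u_0,1-u_0)\left(\exp\Big(\sum_\nu\frac{2h}{|x-z_\nu|}\Big)-1\right).$$
Since $e^{1/3}-1<1/2$, a rejected cell has $\sum_\nu h/|x-z_\nu|>1/6$.

Let $I\ne[-1,1]$ be a final cell of half-length $h$, and let $x'$ be the midpoint of its rejected parent. Then $\sum_\nu h/|x'-z_\nu|>1/12$. For $t\in I$ we have $|t-z_\nu|+h_0\le|x'-z_\nu|+4h$.

Put $V(t)=\sum_\nu(|t-z_\nu|+h_0)^{-1}$. The function $\chi(y)=y/(1+4y)$ is increasing and subadditive on $y\ge0$, so on $I$,
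$$hV(t)\ge\sum_\nu\chi\Big(\frac h{|x'-z_\nu|}\Big)\ge\chi(1/12)=\frac1{16}.$$
Thus $\int_IV\ge1/8$. On the other hand, $\int_{-1}^1V\le4q\ln(1+1/h_0)$. There are therefore at most $32q\ln(1+1/h_0)$ cells. ∎

### A.4 Proof of Theorem 2

Let $\eta=\varepsilon/(10L^2)$. In each case we move every coordinate by at most $3\eta$ within $[0,1]$, and discard probability at most $2\eta$ from each density. By (2), every index changes by at most $\varepsilon/2$. We then apply Theorem 1 with error $\varepsilon/2$ and $Q=\Theta(\Lambda)$, at cost $O(Wm\Lambda^2\log\Lambda)$. All bisections together cost $O(nm\Lambda\log\Lambda)$, which is smaller.

**Case (A).** With $t=e^{-s}$, a coordinate becomes $e^{-cs}$ and a density becomes $\gamma e^{-\gamma s}$. Replace the coordinate by $\eta+(1-2\eta)e^{-cs}$ where $\eta\le cs\le\ln(1/\eta)$. Use the constant $1-\eta$ before this range and $\eta$ after it. The change is at most $\eta$, and the constant pieces are tame.

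Cut the middle range into cells whose midpoint $x$ and half-length $h$ satisfy $ch\le\min(1,cx)/8$. Geometric spacing for $cs\le1$ and uniform spacing afterwards give $O(\Lambda)$ cells. The left side of (3) is
$$(1-2\eta)e^{-cx}(e^{2ch}-1)\le\tfrac12(1-2\eta)e^{-cx}\min(1,cx).$$
Since $cxe^{-cx}\le1-e^{-cx}$, condition (3) holds.

Give the density $\lceil\ln(1/\eta)\rceil$ cells of length $1/\gamma$, and set it to zero afterwards. The discarded probability is at most $\eta$, and the mass is at most $\sum_{j\ge0}e^{1/2-j}<3$. Take $X$ to be a bounded interval that starts at $0$ and contains all breakpoints. Then $m=O(\Lambda)$.

**Case (B).** With $t=e^{-s}$, a coordinate becomes $P(s)=\sum_jC_je^{-c_js}$, with $0\le P\le1$ on $[0,\infty)$. Restricting to $X=[\eta,\ln(1/\eta)]$ discards probability at most $2\eta$. The density $e^{-s}$ has mass $O(1)$ on cells of length at most $1$.

We use the following theorem [17]. If $g(s)=A_0+\sum_{j=1}^JA_je^{\mu_js}$ with real $A_j$ and $\mu_j$, then for all real $y$ and all $\sigma>0$,
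$$|g'(y)|\le\frac{2J-1}\sigma\max_{[y-\sigma,\,y+\sigma]}|g|.$$
The derivatives of $P$ have this form too. Applying the theorem $r$ times with $\sigma=x/r$ gives, for $x>0$,
$$\frac{|P^{(r)}(x)|}{r!}\le\frac{(2Jr/x)^r}{r!}\le\Big(\frac{2eJ}x\Big)^r.$$

Cut $X$ geometrically with ratio $1+1/(6J)$ into $O(J\Lambda)$ intervals. Each has half-length at most $x/(12J)$, where $x$ is its midpoint. On such an interval, the $r$-th Taylor term of $P$ is at most $2^{-r}$ in modulus. Hence the Taylor polynomial $\tilde P$ of degree $\lceil\log_2(1/\eta)\rceil$ is within $\eta$ of $P$.

The polynomial $2\eta+(1-4\eta)\tilde P$ takes values in $[\eta,1-\eta]$ and is within $3\eta$ of $P$. Lemma 2 cuts its interval into $O(\Lambda^2)$ tame cells, so $m=O(J\Lambda^3)$. Each Taylor polynomial costs $O(J\Lambda)$ operations, which gives the set-up cost $O(nJ^2\Lambda^2)$.

**Case (C).** Replace $p_i$ by $\eta+(1-2\eta)p_i$ and apply Lemma 2 to each piece. This gives $m=O(R\Lambda^2)$.

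Let $w\ge0$ be a piece of a density on a cell $I$. Its $j$-th Legendre coefficient on $I$ has modulus at most $(2j+1)|I|^{-1}\int_Iw$. By Laplace's integral formula, the $j$-th Legendre polynomial is bounded by $(2+\sqrt5)^j$ on $|z|\le2$. Hence $|I|\sup_{U_I}|w|\le2^{O(\Lambda)}\int_Iw$, and we may take $\kappa=2^{O(\Lambda)}$. ∎

### A.5 Proof of Proposition 1

Use Steps 1–3 of A.2 with different spaces $V_g$. If $\rho_e$ is constant, put $v_e=1$. Otherwise its denominator has $a,b>0$, and we put $v_e=ap_i+b(1-p_i)$ with $i=i(e)$, which is positive on $[0,1]$. Both $y_e$ and $\psi_e$ have the form $A/v_e^2$ with $\deg A\le2c$. Let
$$Z_g=\prod_{e\in E_g}v_e^2,\qquad V_g=\{A/Z_g:\deg A\le2c|E_g|\}.$$

For an input $u$ of $g$, the inclusion $V_u\subseteq V_g$ multiplies numerators by $Z_g/Z_u$. By property 2, products land in $V_g$ without truncation. Define $\lambda_{\rm out}(A/Z_{\rm out})$ as the integral over $[0,1]$ of the polynomial quotient of $A$ by $Z_{\rm out}$. This functional is linear, and it equals the integral whenever $A/Z_{\rm out}$ is a polynomial. The summed integrand in (4) is the polynomial $G_S(\mathbf p(t))/L$, so the output is exact.

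Multiplying by a fixed polynomial and taking the quotient by one are Toeplitz maps. They, their transposes and the polynomial $Z_g$ cost $c(1+|E_g|)\log^{O(1)}(cL)$ at gate $g$. Property 1 and Step 1 give the total. ∎

### A.6 Proof of Proposition 2

A *chain* tests a list of distinct features in order, and each side branch is a leaf of value $0$. Unless something is attached to it, the chain ends in a leaf of value $1$. We use two kinds of chain edges.

- A *satisfied* edge has $\alpha=1$ and $\beta=1/2$. It contributes $(1+p_i)/2$.
- A *violated* edge has $\alpha=0$ and $\beta=1-1/r$, where $r\ge2$. It contributes $(1-1/r)(1-p_i)$.

In (a), (b) and (d), the tree begins with a chain of $k$ satisfied edges on the features of $S$, with $p_i=t$. These contribute the factor $2^{-k}$ to $G_S$.

**(a)** Continue with $r\ge2$ satisfied edges with exponents $1,2,4,\dots,2^{r-1}=c$. Then
$$G_S=2^{-k-r}\sum_{j=0}^{2c-1}t^j,\qquad PII(S)=2^{-k-r}\sum_{j=1}^{2c}\frac1j.$$
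Each prime in $(c,2c]$ divides exactly one $j$ in the last sum, so it divides the reduced denominator. By the prime number theorem, the product of these primes is $e^{(1+o(1))c}$.

**(b)** Let $r=D-k$. For each integer $c\in[r,2r]$, provide $r$ features with the coordinate $(1-2t^c)^2$. Continuing the chain with violated edges on these features gives
$$G_S=2^{-k}(1-1/r)^r\big(1-(1-2t^c)^2\big)^r.$$
This is $\Omega(1)$ where $|1-2t^c|\le1/(2\sqrt r)$, a set of length at least $1/(2c\sqrt r)$. So $PII(S)=\Omega(r^{-3/2})$.

Outside the window $|1-2t^c|\le\sqrt{2\ln r/r}$, we have $G_S\le r^{-2}$. For large $r$, the rule must therefore have a node in this window. Within the window,
$$\ln(1/t)=\frac{\ln2}c\Big(1\pm O\big(\sqrt{\log r/r}\big)\Big).$$
Hence $\Omega(\sqrt{r/\log r})$ values of $c$ have pairwise disjoint windows.

**(c)** Take a complete tree of height $h\le r$, with distinct features and $\beta=1/2$. Attach to each bottom node a chain of $r$ violated edges on new features. Then $L=2^h(r+1)$ and $d=h+r\le2r$. For every $k$-set $S$ within one chain, $G_S$ has constant sign and
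$$|G_S|\ge2^{-h}\cdot\tfrac14(1-t)^{2r}.$$
So $|PII(S)|\ge1/(8L)$. There are $2^h\binom rk=\Omega(Ld^{k-1})$ such sets.

**(d)** Split the second list into groups of size $R=\lceil B^\mu\rceil$, for a small constant $\mu>0$, repeating vectors if needed. Fix a group $v_1,\dots,v_R$ and put $t_j=(j-\frac12)/R$. Let $u=4R+1$, let $T_u$ be the Chebyshev polynomial, and for an integer $s\ge1$ put
$$K(x)=\Big(\frac{T_u(x)}{ux}\Big)^{2s}.$$
Since $u$ is odd, $K$ is a polynomial of degree at most $c=2su$, and $|T_u(x)|\le\min(1,u|x|)$ on $[-1,1]$. On that interval $0\le K\le1=K(0)$, and $K\le4^{-s}$ for $|x|\ge1/(2R)$. Markov's inequality gives $K\ge1/2$ for $|x|\le1/(2c^2)$. Define
$$p_i(t)=1-\frac1R\sum_{j:\,v_j(i)=0}K(t-t_j)\in[0,1].$$

Below the initial chain, attach the trie of the first list. Level $i$ tests feature $i$, the instance satisfies branch $0$, and $\beta=1/2$. Vectors of the list end in leaves of value $1$, and missing branches in leaves of value $0$. Then $L=O(Br)$ and
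$$G_S=2^{-k}\sum_{z}\ \prod_{z(i)=1}\frac{1-p_i}2\prod_{z(i)=0}\frac{1+p_i}2,$$
where $z$ ranges over the distinct vectors of the first list.

If some $z$ is orthogonal to $v_j$, every factor of its product is at least $1/(4R)$ when $|t-t_j|\le1/(2c^2)$. Hence $PII(S)\ge2^{-k}(4R)^{-r}c^{-2}$.

Suppose instead that there is no orthogonal pair, and let $t\in[(j-1)/R,\,j/R]$. Every $z$ has a coordinate with $z(i)=v_j(i)=1$, and for that coordinate $1-p_i(t)\le4^{-s}$. Hence $PII(S)\le B4^{-s}$.

A choice $s=O(r\log(4R)+\log B)$ separates the two cases, with $\Lambda=\mathrm{poly}(r,\log B)$ and $J\le c+1=R\,\mathrm{poly}(r,\log B)$. For small enough $\mu$, both the construction and the term $J^a$ cost $B\,\mathrm{poly}(r,\log B)$ per group. The assumed algorithm would then decide OV in
$$B^{1-\mu}\big(B+B^{(1+\mu)(1-\theta)}\big)\,\mathrm{poly}(r,\log B)$$
operations, contradicting the hypothesis. ∎

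### A.7 Proof of Corollary 1

For block $N_j$, let $\mathbf p^{(j)}(s)$ equal $1$ on the blocks before $N_j$, $e^{-c_is}$ for $i\in N_j$, and $0$ on the later blocks. We claim that the value of $i\in N_j$ is
$$\int_0^\infty G_{\{i\}}(\mathbf p^{(j)}(s))\,c_ie^{-c_is}\,ds.$$
By linearity, it suffices to check $G=\prod_{h\in T}p_h$. The integral is zero if $i\notin T$ or if $T$ meets a later block. Otherwise it equals $c_i/\sum_{h\in T\cap N_j}c_h$, as required.

Apply the construction of case (A) in A.4 to each block, replacing the constants $1$ and $0$ by $1-\eta$ and $\eta$. Concatenate the resulting time intervals in the order $j=r,\dots,1$, and extend each density by zero. Each coordinate is constant before its own block's interval and constant after it, so it still has $O(\Lambda)$ cells. Theorem 1 with $k=1$ gives the result. ∎
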